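# Stability and Performance of Constant-Gain Adaptation Algorithms for FIR Models Without Approximating the Feedback Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tracking of finite impulse response (FIR) models with $M$ taps is studied for algorithms that pass the instantaneous gradient through a time-invariant filter of any order. Ahlén, Lindbom, and Sternad obtained a mean square stability condition $\rho<1$ and a formula for the tracking error. They used two approximations, which they verified for two taps and constant modulus inputs. We remove both approximations for stable learning filters and for inputs generated by independent, identically distributed (i.i.d.), symmetric, sub-Gaussian variables. Their effect is bounded through the peak gain $B$ of the learning filter and an overlap gain $\gamma$, which is computed from its first impulse response coefficients. Suppose that the input is white and circular, the learning filter is scalar, and $\gamma^2(1+B)$ is below a constant. The stability boundary is then $\rho=1+O(\delta)$, where $\delta=\gamma\rho+\gamma^2(1+B)$. Below this boundary region, the formula for the one-step error has relative error $O(\delta/(1-\rho))$. The constants depend neither on $M$ nor on the filter. For quadrature phase shift keying (QPSK) inputs, the restriction on $\gamma^2(1+B)$ is sharp up to the value of the constant. In particular, no positive bound on $\rho$ alone ensures stability when $M\ge3$. A sufficient stability condition and a covariance formula, with an error of first order in $\gamma$, are also proved for moving average inputs and matrix learning filters.**

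***Index Terms*—Adaptive filtering, independence assumption, mean square stability, tracking.**

## I. INTRODUCTION

Consider the problem of following the parameter vector $h_t$ of the FIR model

$$y_t=\varphi_t^*h_t+v_t,\qquad \varphi_t=(u_t,\dots,u_{t-M+1})^T,\qquad M\ge2, \tag{1}$$

where $u_t$ is a known input and $v_t$ is noise. An algorithm with time-invariant gains forms its estimates as

$$\varepsilon_t=y_t-\varphi_t^*\hat h_{t|t-1},\qquad \hat h_{t+k|t}=\mathcal M_k(q^{-1})\varphi_t\varepsilon_t, \tag{2}$$

with $q^{-1}$ denoting the unit delay. The least mean squares (LMS) algorithm has $\mathcal M_1=\mu/(1-q^{-1})$. Momentum, lead-lag, and Wiener LMS [2] adaptation use filters of higher order.

Ahlén, Lindbom, and Sternad [1] rewrote (2) as a time-invariant *learning filter* inside a time-varying feedback loop. Suppose that the input is white and circular, with unit variance and $\kappa=E|u_t|^4$, and that the $k$-step learning filter is scalar, with impulse response $L_i^k$. Put

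$$\chi=M+\kappa-2,\qquad S_k=\sum_{i\ge0}|L_i^k|^2,\qquad \rho=\chi S_1 . \tag{3}$$

According to [1, Th. 3], the steady-state mean square error (MSE) is finite if and only if $\rho<1$, and it then equals

$$\bar p_1=\frac{V_1+M\sigma_v^2S_1}{1-\rho},\qquad \bar p_k=V_k+M\sigma_v^2S_k+\chi S_k\bar p_1, \tag{4}$$

where $V_k$ is the mean square lag error. That theorem rests on two approximations. One factors a joint moment of the regressors and the errors. The other treats the feedback noise as uncorrelated with the parameters and with $\varphi_tv_t$. They are shown in [1] to be exact for $M=2$ and constant modulus inputs, and they are supported by simulation for larger $M$. Colored inputs are left there as an open problem.

Earlier work on dependent regressors is mainly concerned with LMS or with vanishing gains.

- Exact moment recursions for LMS [3], [4] show that the delay line can shrink the stability region. Their size grows rapidly with $M$.
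- Expansions in the LMS step size are given in [5] and [6], and long LMS filters are analyzed in [7] and [8].
- The stability theory of [9]–[12] admits far more general data than we do, but it concerns first-order recursions with a sufficiently small step size. Jin, Zheng, and Guo [13] extend it to normalized momentum LMS, with a momentum coefficient at most proportional to the step size.
- Step sizes of order $1/M$ are reached in [14] for martingale difference regressors, which excludes (1).
- General filters are treated in [15] and [16], with randomness that is independent over time.

To our knowledge, none of these results decides when the condition $\rho<1$ and the formulas (4) are valid for a general learning filter and $M>2$.

The present paper gives error bounds that are uniform in $M$ and in the filter, for inputs generated by i.i.d., symmetric, sub-Gaussian variables. Section III isolates the part of the learning filter that connects overlapping or nearby regressors. Section IV-A shows that the conclusions of [1, Th. 3] hold with quantified errors when this part is small. Section IV-B treats moving average inputs and matrix learning filters. Section IV-C shows that the smallness condition cannot be removed, and Section IV-D gives examples.

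The loop decomposition is that of [1]. Expanding the error in powers of the regressor fluctuation is an established technique [5], [11], as is the division of time into blocks [9], [10]. The use of a positive loop gain operator on second moments follows [16]. The main new tool is Lemma 1, which bounds all orders of the expansion geometrically, with a ratio that depends on $M$ only through the overlap gain.

## II. PRELIMINARIES

*Notation:* The Euclidean and spectral norms are written $|\cdot|$, the trace norm $|\cdot|_1$, and the Frobenius norm $|\cdot|_F$. Vector components are numbered from zero. The symbol $\int$ stands for $\frac1{2\pi}\int_{-\pi}^{\pi}d\omega$. A random signal $x$ has energy $\|x\|^2=\sum_tE|x_t|^2$, with inner product $\langle\cdot,\cdot\rangle$. Its transform is $\check x(\omega)=\sum_tx_te^{-\mathrm i\omega t}$, and its energy spectrum is $\Phi_x=E\check x\check x^*$. For a stationary signal, $\Phi_x$ is instead the spectral density. For a filter $G$, $\|G\|_\infty$ is the supremum of $|G|$ on the unit circle. The letter $C$ denotes constants that depend only on the number $K$ below.

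### A. Basic Assumptions

*Assumption 1:* The input is $u_t=\sum_{j=0}^Jc_j\xi_{t-j}$, with $|c_j|\le K(1+j)^{-2}$. The real or complex variables $\xi_t$ are i.i.d., $\xi_t$ and $-\xi_t$ have the same distribution, and

$$E|\xi_t|^{2p}\le K^{2p}(2p-1)!!,\qquad p=1,2,\dots$$

The parameters, the noise, and the initial state have finite second moments and are jointly independent of $\xi$. The learning filters (5) are rational, causal, and stable.

Gaussian variables and the usual symmetric modulation alphabets are included. Put $N=M+J$, so that $\varphi_t$ is a function of $\xi_{t-N+1},\dots,\xi_t$.

Let $\mathcal E$ be a $\sigma$-field, independent of $\xi$, that contains $h$, $v$, and the initial state. Square integrable $\mathcal E$-measurable signals are called *exogenous*. Let $\mathcal F_t$ be generated by $\mathcal E$ and $\{\xi_s:s\le t\}$. A signal $x$ is called *delayed* if $x_t$ is $\mathcal F_{t-2N}$-measurable for every $t$.

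### B. Learning Filter

Let $R=E\varphi_t\varphi_t^*$ and $Z_t=\varphi_t\varphi_t^*-R$. The learning filters of [1] are

$$\mathcal L_k=\mathcal M_k(I+q^{-1}R\mathcal M_1)^{-1}. \tag{5}$$

We split $A=q^{-1}\mathcal L_1=\sum_{\tau\ge1}A_\tau q^{-\tau}$ into a head and a tail,

$$H=\sum_{\tau=1}^{2N-1}A_\tau q^{-\tau},\qquad T=A-H .$$

For any filter $G$, let $\nu_G^2=N\int|G|^2$. Put $\nu=\nu_A$, $B_k=\|\mathcal L_k\|_\infty$, and $B=B_1$. With $\alpha_\tau=\max_{i,j}(1+|i-j|)^2|[A_\tau]_{ij}|$, the *overlap gain* $\gamma$ is defined by

$$\gamma^2=\max\Big\{\max_{1\le n<2N}\frac{N^2}{n}\sum_{\tau=1}^n\alpha_\tau^2,\ \ \frac{\nu_H^2}{2}\Big\}. \tag{6}$$

Then $\nu_H\le\sqrt2\gamma$, and the Cauchy–Schwarz inequality gives $\|H\|_\infty\le C\sum_{\tau<2N}\alpha_\tau\le C\gamma$. For a scalar filter, the second entry in (6) never exceeds the first. If in addition $J=0$, then

$$\gamma=M\max_{1\le n<2M}\Big(\frac1n\sum_{i=0}^{n-1}|L_i^1|^2\Big)^{1/2}.$$

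For LMS with $R=I$ and $J=0$, this is $\gamma=\mu M$.

### C. Tracking Error

Let $e_t=h_t-\hat h_{t|t-1}$ and $e_t^k=h_{t+k}-\hat h_{t+k|t}$. By (2) and (5), $\hat h_{t+k|t}=\mathcal L_k(\varphi_t\varepsilon_t+R\hat h_{t|t-1})$. Substituting (1) gives the loop

$$e_t=\ell_t-A\eta_t,\qquad \eta_t=Z_te_t+\varphi_tv_t,\qquad e_t^k=\ell_t^k-\mathcal L_k\eta_t . \tag{7}$$

Here $\eta$ is the gradient noise, and $\ell_t=h_t-ARh_t$ and $\ell_t^k=h_{t+k}-\mathcal L_kRh_t$ are the exogenous lag errors. The loop starts at $t=0$. A nonzero initial state adds an exogenous term to the lag errors.

We call the loop *exponentially stable in MSE* if there are $C_0<\infty$ and $\lambda>1$ such that, for all exogenous $\ell$ and $v$,

$$E|e_t|^2+E|\eta_t|^2\le C_0\sum_{s=0}^t\lambda^{-2(t-s)}E\big(|\ell_s|^2+|v_s|^2\big). \tag{8}$$

The error *diverges* if $\limsup_{t\to\infty}t^{-1}\log E|e_t|^2>0$. Statements on the steady state need one more assumption.

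*Assumption 2:* Apart from a transient that tends to zero in mean square, $(\ell,\ell^k,v)$ is jointly wide-sense stationary and has a spectral density.

The stationary values of $E|\ell_t^k|^2$ and $E|v_t|^2$ are denoted $V_k$ and $\sigma_v^2$. When the limit exists, we write $P_k=\lim_tEe_t^ke_t^{k*}$ and $p_k=\operatorname{tr}P_k$.

The setting of (3) and (4) is the following special case.

*Assumption 3:* The input is $u_t=\xi_t$, with $E|u_t|^2=1$ and $Eu_t^2=0$, so that $N=M$. The learning filters are scalar, $\mathcal L_k=L_k(q^{-1})I$.

In this case $M/2\le\chi\le CM$.

## III. THE GRADIENT NOISE

The signal $x=\ell-T\eta$ is delayed, and $e=x-H\eta$. Hence $\eta=Zx+\varphi v-ZH\eta$, and iteration gives

$$\eta=\eta[x,v]:=\sum_{m\ge0}(-1)^m\eta^m,\qquad \eta^m=(ZH)^m(Zx+\varphi v). \tag{9}$$

Here $Z$ acts by multiplication and $H$ by convolution. For signals that start at $t=0$, the sum is finite at each instant. In this section, (9) is studied for general $x$ and $v$, and $\zeta^2=\|x\|^2+\|v\|^2$.

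*Lemma 1:* Under Assumption 1, let $x$ and $v$ be deterministic and zero outside $N$ consecutive instants. Then, for all $m\ge0$ and all $\omega$,

$$E|\check\eta^m(\omega)|^2\le CN(C\gamma)^{2m}\zeta^2 .$$

*Proof:* See Appendix A.

Each term of (9) can now be separated into a time-invariant part and a broadband noise. For an integrable matrix function $\Phi$, define

$$\mathcal Z[\Phi](\omega)=\sum_{|\tau|<N}e^{-\mathrm i\omega\tau}E[Z_\tau\Pi_\tau Z_0],\qquad \Pi_\tau=\int\Phi(\omega)e^{\mathrm i\omega\tau}. \tag{10}$$

*Lemma 2:* Under Assumption 1, let $x$ be delayed and $v$ exogenous, with $\zeta<\infty$. Let $\Sigma_m=E[(ZH)^mZ]$, which is a causal time-invariant FIR filter with $\Sigma_0=0$. Then $\eta^m=\Sigma_mx+w^m$, where $E[w_t^m\mid\mathcal E]=0$ and

$$\|\Sigma_m\|_\infty\le C(C\gamma)^m,\qquad \operatorname{tr}\Phi_{w^m}(\omega)\le CN(C\gamma)^{2m}\zeta^2, \tag{11}$$

$$\Phi_{w^0}=\mathcal Z[\Phi_x]+\Phi_{\varphi v}. \tag{12}$$

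*Proof:* See Appendix B.

By (11), any stable filter $G$ satisfies

$$\|Gw^m\|\le C(C\gamma)^m\nu_G\zeta . \tag{13}$$

Every integrable $\Phi\ge0$ is the energy spectrum of an exogenous signal: take $\check x=\Phi^{1/2}g$, with $g$ an exogenous standard Gaussian vector. By (11) and (12), the map $\mathcal Z$ therefore preserves positivity. Splitting a Hermitian $\Phi$ into its positive and negative parts gives

$$|\mathcal Z[\Phi](\omega)|_1\le CN\int|\Phi|_1 . \tag{14}$$

For small $\gamma$, the sums $\Sigma=\sum_m(-1)^m\Sigma_m$ and $w=\sum_m(-1)^mw^m$ converge, and

$$\eta=\Sigma x+w. \tag{15}$$

The next lemma takes the place of the approximations in [1].

*Lemma 3:* In Lemma 2, let $\gamma$ be below a constant that depends only on $K$, and put $e=x-H\eta[x,v]$. Then

$$\|\Sigma\|_\infty\le C\gamma,\qquad \|H\eta\|\le C\gamma\zeta,\qquad \|x\|\le2\|e\|+C\nu_H\|v\|, \tag{16}$$

$$\big|\Phi_w(\omega)-\mathcal Z[\Phi_e](\omega)-\Phi_{\varphi v}(\omega)\big|_1\le CN\gamma\zeta^2 . \tag{17}$$

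If Assumption 3 also holds, then $\operatorname{tr}\Phi_{w^0}=\chi\|x\|^2+M\|v\|^2$, $\Sigma_1=0$, $\|\Sigma\|_\infty\le C\gamma^2$, and

$$\big|\operatorname{tr}\Phi_w(\omega)-\chi\|e\|^2-M\|v\|^2\big|\le CM\big(\gamma\|e\|^2+\gamma^2\|v\|^2\big). \tag{18}$$

*Proof:* See Appendix C.

The filter $\Sigma$ describes a systematic effect of the feedback noise, which the approximations of [1] suppress. It is amplified by the peak gain $B$, while $w$ is amplified by the energy of the learning filter.

## IV. TIME-VARYING FEEDBACK

### A. FIR Systems With White Inputs

*Theorem 1:* There is a constant $C$, depending only on $K$, with the following property. Let Assumptions 1 and 3 hold, let $\rho$ be given by (3), and suppose that

$$C\gamma^2(1+B)\le1. \tag{19}$$

Put $\delta=\gamma\rho+\gamma^2(1+B)$.

a) If $\rho<1-C\delta$, the loop is exponentially stable in MSE.

b) If $\rho>1+C\delta$, the error diverges for every exogenous pair $(\ell,v)$ that has bounded second moments and is not identically zero.

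c) If $\rho<1-C\delta$ and Assumption 2 holds, then $P_k$ exists and

$$|p_1-\bar p_1|\le\frac{C\delta}{1-\rho}\,\bar p_1, \tag{20}$$

with $\bar p_1$ given by (4). For every horizon $k$,

$$\sqrt{p_k}=\Big[V_k+(1+\theta_1)M\sigma_v^2S_k+(1+\theta_2)\chi S_kp_1\Big]^{1/2}+\theta_3B_k\sqrt{p_1}, \tag{21}$$

where $|\theta_1|,|\theta_3|\le C\gamma^2$ and $|\theta_2|\le C\gamma$.

*Proof:* See Appendix D.

*Remark 1:* The loop gain $\rho$ need not be small. Along any sequence of model orders and filters with $K$ fixed and $\gamma^2(1+B)\to0$, the threshold $\rho=1$ is asymptotically exact. The noise may be colored, and the spectral density of the lag error is arbitrary.

### B. Colored Inputs and Matrix Learning Filters

Without Assumption 3, we define the loop gain by

$$\rho=\max_\omega\lambda_{\max}(D(\omega)),\qquad D(\omega)=\sum_{|\tau|<N}e^{\mathrm i\omega\tau}E[Z_0\Gamma_\tau Z_\tau],\qquad \Gamma_\tau=\int A^*Ae^{-\mathrm i\omega\tau}. \tag{22}$$

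Only input moments up to order four are involved. Under Assumption 3, (22) reduces to (3), by (C.1) below. From (10),

$$\int\operatorname{tr}\big(A\mathcal Z[\Phi]A^*\big)=\int\operatorname{tr}(D\Phi)\le\rho\int\operatorname{tr}\Phi\qquad(\Phi\ge0), \tag{23}$$

and $\rho$ is the smallest such constant. Hence $\rho\le C\nu^2$, by (14).

*Theorem 2:* There is a constant $C$, depending only on $K$, with the following property. Let Assumption 1 hold, and put $\delta'=\gamma(1+\nu^2+B)$. If $\rho<1-C\delta'$, the loop is exponentially stable in MSE. If Assumption 2 also holds, then $P_k$ exists, and the linear equation

$$\bar\Phi=\Phi_\ell+A\big(\Phi_{\varphi v}+\mathcal Z[\bar\Phi]\big)A^* \tag{24}$$

has a unique integrable Hermitian solution. The matrix $\bar P=\int\bar\Phi$ satisfies

$$|P_1-\bar P|_1\le\frac{C\delta'}{1-\rho}\Big(\operatorname{tr}\bar P+(\nu^2+\gamma^2)\sigma_v^2\Big). \tag{25}$$

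*Proof:* See Appendix D.

By (10), equation (24) reduces to a finite linear system for the covariances at lags $|\tau|<N$. The theorem covers real inputs for all $M$, and it describes the whole covariance matrix.

### C. Necessity of the Restriction (19)

*Theorem 3:* Let Assumptions 1 and 3 hold, with $u_t$ uniform on $\{\pm1,\pm\mathrm i\}$. Let $v=0$, and let $\ell$ be an impulse, with $\ell_0=a$ and $\ell_t=0$ for $t>0$.

a) Suppose that $L_i^1\le0$ for all $i$. If $\rho>1$ or $\gamma\ge5$, the error diverges when $a$ is the first unit vector.

b) There is an absolute constant $c>0$ such that the following holds. For every $M\ge3$ and $0<\gamma_0\le c$, some stable scalar learning filter has

$$\gamma=\gamma_0,\qquad \rho\le2\gamma_0^2,\qquad \gamma_0^2B\le100,$$

and its error diverges for some $a$.

*Proof:* See Appendix E.

In a), the choice $L_1(q^{-1})=-5/M$ gives divergence with $\gamma=5$, $\rho<25/M$, and $\gamma^2B=125/M$. Together with b), this shows that $\gamma^2$ and $\gamma^2B$ must each be restricted, even when $\rho$ and the other term are arbitrarily small.

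*Remark 2:* Fix the magnitudes $|L_i^1|$, with sum at most $B_0$, and let the input be QPSK. By Theorem 1, all filters with these magnitudes are stable if $\rho\le1/2$ and $\gamma^2(1+B_0)$ is below an absolute constant. The proof of Theorem 3a), which does not use rationality, shows that one of them diverges if $\rho>1$ or $\gamma\ge5$. For fixed $B_0$, the number $\max(\rho,\gamma)$ thus determines stability for all choices of phases, up to constants that do not depend on $M$.

### D. Illustrations

*Example 1—Filters With Bandwidth $\mu$:* Under Assumptions 1–3, let $L_1$ have unit static gain and satisfy $|L_i^1|\le K_1\mu e^{-\mu i/K_1}$, with $\mu\le1/2$. This includes LMS and the tracker for linear trends,

$$1-q^{-1}L_1(q^{-1})=\frac{(1-q^{-1})^2}{(1-(1-\mu)q^{-1})^2}.$$

With constants depending on $K$ and $K_1$, we have $\gamma=O(\mu M)$, $B=O(1)$, and $S_1=O(\mu)$. The first $O(1/\mu)$ coefficients have a sum of modulus at least $1/2$, so $S_1$ is of exact order $\mu$ by the Cauchy–Schwarz inequality.

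Theorem 1 gives stability whenever $\mu M$ is below a constant. The expression for $\bar p_1$ in (4) then has relative error $O((\mu M)^2)$, uniformly in $M$. Neglecting the feedback noise removes the factor $1/(1-\rho)$ and causes a relative error of exact order $\mu M$. The feedback term of [1] is therefore the correct leading correction for this whole class.

*Example 2—Wiener LMS Structure With Colored Inputs:* Let $\mathcal L_1=L_1(q^{-1})R^{-1}$, with $L_1$ as in Example 1. Let the input satisfy Assumption 1 and be a fixed moving average with a strictly positive spectrum. The inverse of a positive definite band matrix decays exponentially away from the diagonal, with constants determined by the bandwidth and by bounds on the eigenvalues [18]. Hence $\gamma$ and $\nu^2$ are $O(\mu M)$ and $B=O(1)$, uniformly in $M$. Theorem 2 gives stability whenever $\mu M$ is below a constant that depends on the input and on $K_1$.

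*Example 3—LMS With a Direct Term:* Let the input be QPSK, let $M\ge10$, and take

$$\mathcal M_1=\frac{\mu}{1-q^{-1}}+\frac3M .$$

Then $1-q^{-1}L_1=(1-q^{-1})/[(1-z_1q^{-1})(1-z_2q^{-1})]$, where $z_1\uparrow1$ and $z_2\to-3/M$ as $\mu\downarrow0$. For small $\mu$, the learning filter is stable, with unit static gain and $B<3$. By dominated convergence, $\rho\to9(M-1)/(M^2-9)<1$. For $M=100$, the limit is below $0.09$.

Now let $v=0$, let $h_t$ be the first unit vector, and start the algorithm at rest. All inputs up to time $t$ equal one with probability $4^{-(t+M)}$. On that event, $\varepsilon$ is the impulse response of $1/(1+(2+\mu M)q^{-1}-3q^{-2})$, which has a pole below $-3$. Thus $E|e_t|^2$ grows at least as a constant times $(9/4)^t$. The approximations behind the condition $\rho<1$ can therefore fail for a simple tracking algorithm.

## V. CONCLUDING REMARKS

For white circular inputs that satisfy Assumption 1, the stability condition and the performance formulas of [1] hold with errors controlled by $\gamma$ and $\gamma^2B$, uniformly in the number of taps and in the scalar learning filter. Both quantities must be restricted. The same method gives a stability condition and a covariance formula for moving average inputs and matrix filters.

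The constants have not been optimized or evaluated, so the theorems do not certify a particular numerical design. The bound (25) is of first order in $\gamma$, and in Example 2 it is not fine enough to resolve the feedback correction itself. Asymmetric distributions and inputs with infinite memory are not covered. It also remains open whether a large $\gamma$ forces divergence for every choice of phases.

## APPENDIX A
## PROOF OF LEMMA 1

By stationarity, we may assume that $x$ and $v$ are supported on $0\le t<N$. In this appendix, $\alpha_\tau$ is set to zero for $\tau\ge2N$, and $\beta_l=(1+|l|)^{-2}$.

*1) Gaussian majorant.* Let $g_t$ be i.i.d. real standard Gaussian variables, and put

$$U_t=K\sum_j|c_j|g_{t-j},\qquad \Psi_t=(U_t,\dots,U_{t-M+1})^T .$$

The linear map from $g$ to $U$ has norm at most $C$. The covariances $r(n)=EU_nU_0\ge0$ satisfy $\sum_n\sqrt{1+|n|}\,r(n)\le C$.

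Given a polynomial $F$ in $\xi$ and $\bar\xi$, replace each coefficient by its modulus, and replace both $\xi_t$ and $\bar\xi_t$ by $Kg_t$. Any polynomial $F'$ in $g$ with coefficients at least as large is called a majorant of $F$. Assumption 1 gives $|E\xi_t^p\bar\xi_t^{p'}|\le E(Kg_t)^{p+p'}$, with both sides zero when $p+p'$ is odd. Hence $E|F|^2\le EF'^2$. Moreover, polynomials in $g$ with nonnegative coefficients satisfy

$$EF_1\,EF_2\le E[F_1F_2], \tag{A.1}$$

since, in the Gaussian pairing formula, the left side counts a subset of the pairings on the right.

Let $z_s=\sum_jU_{s-j}|x_{s,j}|+|v_s|$, so that $\sum_sEz_s^2\le C\zeta^2$. We use the following entrywise majorants:

- $\Psi_t\Psi_t^T+E\Psi_t\Psi_t^T$ for $Z_t$;
- $\Psi_sz_s+E\Psi_sz_s$ for $Z_sx_s+\varphi_sv_s$;
- $\alpha_\tau\Theta$ for the coefficients of $H$, where $\Theta_{ij}=\beta_{j-i}$.

Multiply out and use (A.1) to remove the inner expectations. This gives $E|\check\eta^m(\omega)|^2\le4^{m+1}E|Y|^2$, where

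$$Y=\sum_{t_0<\dots<t_m}\Psi_{t_m}\prod_{r=1}^m\big(\alpha_{\tau_r}\Psi_{t_r}^T\Theta\Psi_{t_{r-1}}\big)z_{t_0},\qquad \tau_r=t_r-t_{r-1}.$$

*2) Reduction to a convolution.* Call $[bN,(b+1)N)$ block $b$, and let $b_r$ be the block of $t_r$. Since $b_0=0$ and $\tau_r<2N$, there are at most $3^m$ sequences $(b_r)$. By the triangle inequality, it suffices to bound the part of $Y$ that belongs to one such sequence.

Let $m_b$ be the number of $r\ge1$ with $b_r=b$. From now on, only blocks with $m_b\ge1$ are considered. The lags $\tau_r$ with $b_r=b$ have a sum below $3N$, so

$$1\le e^{3m}\prod_{r=1}^me^{-m_{b_r}\tau_r/N}. \tag{A.2}$$

Put $I_b=[(b-1)N,(b+1)N)$. For $t$ in block $b$, the polynomial $\alpha_\tau e^{-m_b\tau/N}\Psi_t^T\Theta\Psi_{t-\tau}$ is dominated coefficientwise by

$$f_b(\tau)=\alpha_\tau e^{-m_b\tau/N}\sum_{p\in I_b}\sum_{|l|<N}\beta_lU_pU_{p-\tau-l},$$

which does not depend on $t$. Insert (A.2) and these majorants. In component $i$, keep the constraint $t_m-i\in I_{b_m}$ and drop the constraints that $t_1,\dots,t_m$ lie in their blocks. This only adds terms with nonnegative coefficients. The component is thus dominated by $e^{3m}Y_i'$, where

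$$Y_i'=\sum_{p\in I_{b_m}}U_p\,(f_{b_m}*\dots*f_{b_1}*z)(p+i).$$

Let $\check U$ be the transform of $U$ restricted to $I_{b_m}$. Summing over all integers $i$, the Parseval and Hölder relations give

$$E\sum_iY_i'^2\le\int\|\check U\|_{L^6}^2\,\Big\|\prod_b|\check f_b|^{m_b}\Big\|_{L^6}^2\,\|\check z\|_{L^6}^2, \tag{A.3}$$

where the norms are taken over the probability space. The variables $\check U$ and $\check z$ are affine in $g$, so their $L^6$ norms are at most a constant times their $L^2$ norms. Hence $\|\check U\|_{L^6}^2\le CN$ and $\int\|\check z\|_{L^6}^2\le C\zeta^2$. This settles $m=0$. For $m\ge1$, it remains to show that, at every frequency,

$$\Big\|\prod_b|\check f_b|^{m_b}\Big\|_{L^6}\le(C\gamma)^m. \tag{A.4}$$

*3) Quadratic forms.* By (6), $\sum_{\tau\le n}\alpha_\tau^2\le\gamma^2n/N^2$ for all $n$. Summation by parts and the Cauchy–Schwarz inequality give

$$\sum_\tau\alpha_\tau^2e^{-m_b\tau/N}\le\frac{\gamma^2}{Nm_b},\qquad \sum_\tau\alpha_\tau e^{-m_b\tau/N}\le\frac{\gamma}{m_b},\qquad \alpha_\tau\le\frac{\gamma\sqrt\tau}{N}. \tag{A.5}$$

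Write $m_b\check f_b(\omega)=U^TQ_bU$. The matrix $Q_b$ consists of the $2N$ rows $I_b$ of a Toeplitz matrix. Its generating sequence is the convolution of $m_b\alpha_\tau e^{-m_b\tau/N-\mathrm i\omega\tau}$ with $(\beta_l)_{|l|<N}$. Young's inequality and (A.5) give

$$|Q_b|\le C\gamma,\qquad |Q_b|_F^2\le C\gamma^2m_b .$$

Since $\tau\le(1+|l|)(1+|\tau+l|)$, we also have

$$|EU^TQ_bU|\le2\gamma m_b\sum_{\tau,l}\sqrt\tau\,\beta_l\,r(\tau+l)\le C\gamma m_b .$$

All nonzero rows and columns of $Q_b$ lie in $[(b-4)N,(b+2)N)$. Matrices with distinct indices that agree modulo 6 thus act on disjoint coordinates. For $Q=\sum_b\vartheta_bQ_b$ with $|\vartheta_b|=1$, it follows that

$$|Q|\le C\gamma,\qquad |Q|_F\le C\gamma\sqrt m,\qquad |EU^TQU|\le C\gamma m .$$

The Hanson–Wright inequality [17], in moment form, states that for every matrix $W$ and every $p\ge2$,

$$\|g^TWg-Eg^TWg\|_{L^p}\le C\big(\sqrt p\,|W|_F+p|W|\big).$$

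As $U$ is a bounded linear image of $g$, we obtain $\|U^TQU\|_{L^{6m}}\le C\gamma m$.

Finally, the inequality of arithmetic and geometric means gives

$$\prod_b|\check f_b|^{m_b}\le\Big(\frac1m\sum_bm_b|\check f_b|\Big)^m\le\max_{\vartheta_b\in\{\pm1,\pm\mathrm i\}}\Big(\frac{\sqrt2}{m}|U^TQU|\Big)^m .$$

The maximum is over at most $4^m$ choices. Bounding its sixth power by the sum over these choices proves (A.4), and hence the lemma. ∎

## APPENDIX B
## PROOF OF LEMMA 2

It suffices to treat finitely supported signals. The bounds are uniform in $\omega$ and extend by continuity to finite energy.

The mean kernel of $(ZH)^mZ$ depends only on the time difference. Apply Lemma 1 with $v=0$ and $x_s=e^{\mathrm i\omega s}a$ on $0\le s<N$, for a fixed vector $a$. Then $E\check\eta^m(\omega)=N\Sigma_ma$, with $\Sigma_m$ evaluated at frequency $\omega$. Hence $N^2|\Sigma_ma|^2\le CN^2(C\gamma)^{2m}|a|^2$, which is the first bound in (11).

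Next, restrict $x$ and $v$ to block $b$, and let $\zeta_b^2$ be their energy there. The restrictions are $\mathcal F_{(b-1)N}$-measurable. The kernels that multiply them in $\eta^m$ depend only on $\xi_p$ with $(b-1)N<p<(b+2m+1)N$. The kernel that multiplies $v$ is odd in $\xi$ and has zero mean.

The contribution $X_b$ of this block to $\check w^m(\omega)$ is therefore its contribution to $\check\eta^m(\omega)$, minus the conditional mean given $\mathcal F_{(b-1)N}$. The same is true at each instant, so $E[w_t^m\mid\mathcal E]=0$. Lemma 1, applied conditionally, gives

$$E|X_b|^2\le CN(C\gamma)^{2m}\zeta_b^2 .$$

Since $X_b$ is $\mathcal F_{(b+2m+1)N}$-measurable, it is orthogonal to $X_{b'}$ when $b'-b\ge2m+2$. Thus $E|\sum_bX_b|^2\le(2m+2)\sum_bE|X_b|^2$. Absorbing the factor $2m+2$ in the constants completes (11).

For (12), we show that $w^0=Zx+\varphi v$ satisfies, for $t\ge s$,

$$Ew_t^0w_s^{0*}=E\big[Z_t(Ex_tx_s^*)Z_s\big]+E[\varphi_t\varphi_s^*]\,E[v_t\bar v_s]. \tag{B.1}$$

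If $t-s<N$, then $(\varphi_t,\varphi_s)$ is independent of $(x_t,x_s,v)$, and the mixed terms vanish because they are odd in the regressors. If $t-s\ge N$, then $\varphi_t$ is independent of all other factors, and both sides are zero. Transforming (B.1) gives (12). ∎

## APPENDIX C
## PROOF OF LEMMA 3

Summing (11) gives $\|\Sigma\|_\infty\le C\gamma$. By (13) and (15),

$$\|H\eta\|\le C\nu_H\zeta+C\gamma^2\|x\|\le C\gamma\zeta .$$

Insert the first of these bounds in $\|x\|\le\|e\|+\|H\eta\|$, and move the terms in $\|x\|$ to the left. This proves (16).

For random vectors $X$ and $Y$,

$$|EXX^*-EYY^*|_1\le\|X-Y\|_{L^2}\big(\|X\|_{L^2}+\|Y\|_{L^2}\big). \tag{C.0}$$

With (11) and (16), this gives $|\Phi_w-\Phi_{w^0}|_1\le CN\gamma\zeta^2$ and $\int|\Phi_x-\Phi_e|_1\le C\gamma\zeta^2$. Now (12) and (14) yield (17).

Let Assumption 3 hold, and write $\delta_{ab}$ for the Kronecker symbol. Independence and $Eu_t=Eu_t^2=0$ give

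$$E\big[(u_a\bar u_b-\delta_{ab})u_c\bar u_d\big]=\delta_{ad}\delta_{bc}+(\kappa-2)\mathbf 1\{a=b=c=d\}.$$

Summing over the vector indices, we obtain

$$EZ_tZ_r=\chi\delta_{tr}I,\qquad E\varphi_t^*\varphi_s=M\delta_{ts},\qquad E\varphi_t^*Z_r\varphi_s=0\quad(r\ne s). \tag{C.1}$$

Since $H$ is scalar, $\Sigma_1=0$ and hence $\|\Sigma\|_\infty\le C\gamma^2$. The trace of (12) is $\chi\|x\|^2+M\|v\|^2$. By (11),

$$\operatorname{tr}\Phi_w=\chi\|x\|^2+M\|v\|^2-2\operatorname{Re}E\check w^{0*}\check w^1+O(M\gamma^2\zeta^2), \tag{C.2}$$

where $w^0=Zx+\varphi v$ and $w^1=ZHZx+ZH\varphi v$.

If $Z_t$ and $Z_r$ depend only on inputs later than $p$, then for every $s$,

$$E[Z_tZ_r\varphi_s\mid\mathcal F_p]=\chi\delta_{tr}E[\varphi_s\mid\mathcal F_p]. \tag{C.3}$$

Indeed, the entries of $\varphi_s$ that are later than $p$ give odd moments, and the other entries factor out. The cross term in (C.2) has four parts.

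- The pair $(Zx,ZHZx)$ contributes $O(M\gamma\|x\|^2)$, by (11) with $v=0$.
- The pair $(\varphi v,ZH\varphi v)$ contributes zero, by the last relation in (C.1).
- The pair $(\varphi v,ZHZx)$ involves the conjugates of $E[x_s^*Z_sZ_r\varphi_tv_t]$ with $r>s$. These vanish by (C.3), with $p=s-2M$.
- The pair $(Zx,ZH\varphi v)$ involves $E[x_t^*Z_tZ_r\varphi_sv_s]$ with $r>s$. If $r\le t-M$, this is zero, because $Z_t$ is independent of the other factors. Otherwise (C.3) applies with $p=t-2M$ and gives $\chi\delta_{tr}E[x_t^*\varphi_sv_s]$. The total is $\chi\langle x,H\varphi v\rangle$ at every frequency.

On the other hand, (13) gives $\|H\eta-H\varphi v\|\le C\gamma\|x\|+C\gamma^2\zeta$. Therefore

$$\|e\|^2=\|x-H\eta\|^2=\|x\|^2-2\operatorname{Re}\langle x,H\varphi v\rangle+O(\gamma\|x\|^2+\gamma^2\zeta^2).$$

Subtract $\chi$ times this relation from (C.2). The terms in $\langle x,H\varphi v\rangle$ cancel. The remainder is $O(M(\gamma\|x\|^2+\gamma^2\zeta^2))$, and (16) gives (18). ∎

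## APPENDIX D
## PROOF OF THEOREMS 1 AND 2

The constants in the theorems are taken large enough for Lemma 3 to apply with a margin.

*1) Stability.* For delayed $x$, we have $\|T\eta[x,0]\|\le\varrho\|x\|$, where we may take

$$\varrho=\sqrt\rho+C\gamma(1+\nu+B).$$

This follows from $T=A-H$, since $\|AZx\|\le\sqrt\rho\|x\|$ by (12) and (23), and the other terms are bounded by (13) and (16).

Under Assumption 3, we have $\|TZx\|^2=\chi\|x\|^2\int|T|^2\le\rho\|x\|^2$. Also $\nu_T^2\le MS_1\le2\rho$ and $\|T\|_\infty\le B+C\gamma$. We may then take

$$\varrho=\sqrt\rho\,(1+C\gamma)+C\gamma^2(1+B).$$

Using $\sqrt y\le(1+y)/2$, we see that the hypothesis of Theorem 2, or that of Theorem 1a), implies $\varrho<1$.

In the loop, $x=\ell-T\eta[x,v]$. Each $x_t$ is square integrable, being a finite sum of polynomials in $\xi$ multiplied by exogenous variables. Truncate $x$, $\ell$, and $v$ after an instant $t_1$. By causality, the truncated signals satisfy

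$$\|x\|\le\|\ell\|+\varrho\|x\|+C\nu_T\|v\| .$$

Thus the energies of $x$, $\eta$, and $e$ on $[0,t_1]$ are at most a constant times the energy of $(\ell,v)$ on $[0,t_1]$. The constant does not depend on $t_1$.

Multiplying all signals by $\lambda^t$ produces the same loop with coefficients $\lambda^\tau A_\tau$. Since $A_\tau$ decays exponentially, $\rho$, $\gamma$, $\nu$, and $B$ are continuous at $\lambda=1$. The energy bound therefore holds for some $\lambda>1$. Keeping only its last term on the left gives (8).

*2) Steady state.* By (8), the transient in Assumption 2 has a vanishing effect. For stationary inputs, (8) also shows that the solutions started at $-t_0$ form a Cauchy sequence in mean square as $t_0\to\infty$. The responses are linear in the inputs, with stationary kernels that are independent of those inputs. Their second moments are thus unchanged by a joint shift of the starting time and the observation time. It follows that $P_k$ exists.

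Now apply the stationary inputs only during $0\le t<t_1$. All signals then have finite energy. By (8), the edge effects decay exponentially with the distance from $0$ and from $t_1$. Hence

$$\frac1{t_1}\sum_tEe_t^ke_t^{k*}\to P_k\qquad(t_1\to\infty). \tag{D.1}$$

By Fejér's theorem, the energy spectra of $\ell$ and $\varphi v$, divided by $t_1$, converge in $L^1$ to their spectral densities.

For these finite-energy signals, (7) and (15) give $e^k+\mathcal L_k\Sigma x=\ell^k-\mathcal L_kw$. As $w$ is orthogonal to exogenous signals,

$$\Phi_{e^k+\mathcal L_k\Sigma x}=\Phi_{\ell^k}+\mathcal L_k\Phi_w\mathcal L_k^* . \tag{D.2}$$

The same relation holds with $e$, $\ell$, and $A$ in place of $e^k$, $\ell^k$, and $\mathcal L_k$.

*3) Theorem 1c).* Since $\nu_H^2\le MS_1$, Lemma 3 gives

$$\|\mathcal L_k\Sigma x\|\le C\gamma^2B_k\big(\|e\|^2+MS_1\|v\|^2\big)^{1/2}.$$

Integrate the trace of (D.2), insert (18), divide by $t_1$, and use (D.1). This yields (21), except that the last factor $\sqrt{p_1}$ is replaced by $(p_1+MS_1\sigma_v^2)^{1/2}$. For $k=1$, this relation and (19) imply

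$$\big(MS_1\sigma_v^2/2\big)^{1/2}\le\sqrt{p_1}+\tfrac14\big(p_1+MS_1\sigma_v^2\big)^{1/2}.$$

Thus $MS_1\sigma_v^2\le Cp_1$, and (21) follows. For $k=1$, (21) can be written

$$\big[(1-\theta_3B)^2-(1+\theta_2)\rho\big]p_1=V_1+(1+\theta_1)M\sigma_v^2S_1 .$$

The bracket is $1-\rho+O(\delta)$, which proves (20).

*4) Theorem 1b).* Suppose that the error does not diverge. Multiply all signals by $\lambda^t$, now with $0<\lambda<1$. Then $e$, $\ell$, and $v$ have finite energy. The weighted filter has no larger $\gamma$ and, by the maximum principle, no larger $B$. Its loop gain $\rho_\lambda$ tends to $\rho$ as $\lambda\uparrow1$.

On every finite interval, $x=e+H\eta$ and (16) give $\|x\|\le\|e\|+C\gamma(\|x\|+\|v\|)$. Hence $x$ also has finite energy, and (D.2) applies.

Put $X^2=\|e\|^2+M\|v\|^2/\chi$. This number is positive, since $e=0$ and $v=0$ would force $\ell=0$. We have $\|x\|\le CX$ and, by (18), $\operatorname{tr}\Phi_w\ge(1-C\gamma)\chi X^2$. Relation (D.2) now gives

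$$(1+C\gamma^2B)^2X^2\ge(1-C\gamma)\rho_\lambda X^2 .$$

Cancel $X^2$ and let $\lambda\uparrow1$. Then $\rho\le1+C\delta$, which contradicts the hypothesis of b) when the constant in the theorem is large enough.

*5) The bound (25).* The map $\Phi\mapsto A\mathcal Z[\Phi]A^*$ preserves positivity. By (23) and a split into positive and negative parts, it has norm at most $\rho<1$ on Hermitian functions with the norm $\int|\Phi|_1$. Equation (24) therefore has a unique solution, which depends continuously on the input spectra.

For the finite-energy signals of step 2, put $s=\|A\Sigma x\|\le C\gamma B\|x\|$. By (D.2), (17), and (C.0),

$$\int\big|\Phi_e-\Phi_\ell-A(\Phi_{\varphi v}+\mathcal Z[\Phi_e])A^*\big|_1\le C\gamma\nu^2\zeta^2+s(2\|e\|+s).$$

By (16) and $\gamma B\le1$, the right side is at most $C\delta'(\|e\|^2+(\nu^2+\gamma^2)\|v\|^2)$. The distance from $\Phi_e$ to the solution of (24) for the same inputs is at most this amount divided by $1-\rho$.

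Divide by $t_1$ and pass to the limit. This gives (25) with $\operatorname{tr}P_1$ in place of $\operatorname{tr}\bar P$. Finally, use $\operatorname{tr}P_1\le\operatorname{tr}\bar P+|P_1-\bar P|_1$ and move the last term to the left, which is possible because $\delta'/(1-\rho)$ is small. ∎

## APPENDIX E
## PROOF OF THEOREM 3

For QPSK inputs, $\chi=M-1$ and $Z_t$ has a zero diagonal. Every monomial in $u$ and $\bar u$ has modulus one and has expectation zero or one.

*Part a).* We use an elementary fact. If $d_\tau\ge0$ and $\sum_{\tau\le n}d_\tau=d>1$, then

$$\limsup_{t\to\infty}\Big(\sum_m\ \sum_{\tau_1+\dots+\tau_m=t}\ \prod_rd_{\tau_r}\Big)^{1/t}\ge d^{1/n}. \tag{E.1}$$

Indeed, the generating function $\sum_m(\sum_\tau d_\tau z^\tau)^m$ is infinite at $z=d^{-1/n}$.

Here $A_\tau=-\alpha_\tau I$ for all $\tau$. Put $F_t=u_0\varphi_t^*\eta_t$, so that $|F_t|\le M^{3/2}|e_t|$, and put $X_{p,\tau}=\bar u_pu_{p-\tau}$. Iterating (7) gives

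$$F_t=\sum_m\ \sum_{0=t_0<\dots<t_m=t}\ \sum_{j_1,\dots,j_{m+1}}\ \prod_{r=1}^m\alpha_{\tau_r}X_{t_r-j_r,\tau_r}. \tag{E.2}$$

Here $\tau_r=t_r-t_{r-1}$, $0\le j_r<M$, $j_0=0$, and $j_{r+1}\ne j_r$. There are $(M-1)^{m+1}$ such index sequences.

Regard (E.2) as a polynomial in formal variables $X_{p,\tau}$, with $-M<p\le t$, and let $W_t$ be the sum of its squared coefficients. All coefficients and all cross moments are nonnegative, so

$$E|F_t|^2\ge W_t\ge\sum_m\ \sum_{\tau_1+\dots+\tau_m=t}\ \prod_r(M-1)\alpha_{\tau_r}^2 .$$

If $\rho>1$, divergence follows from (E.1).

If $\gamma\ge5$, choose $n$ such that $s^2:=\sum_{\tau\le n}\alpha_\tau^2=\gamma^2n/M^2$. Put $y_\tau=\alpha_\tau/(s\sqrt{n+1})$ for $\tau\le n$, and $y_\tau=0$ otherwise. Then $\prod_\tau(1-y_\tau^2)\ge n/(n+1)\ge e^{-1/n}$. Evaluate the polynomial at $X_{p,\tau}=y_\tau$. The Cauchy–Schwarz inequality over all monomials gives

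$$F_t(y)^2\le W_t\prod_\tau(1-y_\tau^2)^{-(t+M)}\le e^{(t+M)/n}E|F_t|^2 .$$

Apply (E.1) to $F_t(y)$, with $d_\tau=(M-1)\alpha_\tau y_\tau$. We have

$$d=\gamma\,\frac{M-1}{M}\sqrt{\frac n{n+1}}\ge\frac{5}{2\sqrt2}.$$

Hence $\limsup_t(E|F_t|^2)^{1/t}\ge(25/(8e))^{1/n}>1$, and the error diverges.

*Part b).* Choose $A_\tau=(\gamma_0/M)I$ for $1\le\tau<2M$, so that $\gamma=\gamma_0$. This fixes $\Sigma$, which does not depend on the tail. In what follows, $G(z)=\sum_\tau G_\tau z^{-\tau}$ for a filter $G$.

The expression $\operatorname{tr}E[Z_{\tau+\tau'}Z_\tau Z_0]$ is a sum, over distinct $i,j,l$, of the nonnegative terms

$$E\big[u_{\tau+\tau'-i}\,\bar u_{\tau+\tau'-j}\,u_{\tau-j}\,\bar u_{\tau-l}\,u_{-l}\,\bar u_{-i}\big].$$

A term equals one when $i=l+\tau'$ and $j=i+\tau$. Each triple $l<i<j$ arises in this way for one pair of lags. Therefore

$$\operatorname{tr}\Sigma_2(1)\ge\frac{\gamma_0^2}{M^2}\binom M3\ge\frac{M\gamma_0^2}{27}.$$

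Since $\Sigma_1=0$, (11) gives $|\Sigma(1)-\Sigma_2(1)|\le C\gamma_0^3$. For small $\gamma_0$, the matrix $\Sigma(1)$ thus has an eigenvalue of modulus at least $\gamma_0^2/30$. The series for $\Sigma(z)$ converges uniformly on $|z|\ge1$. For every real $z_0>1$ close enough to one, $\Sigma(z_0)$ therefore has an eigenvalue $\sigma$ with $|\sigma|\ge\gamma_0^2/40$.

Choose the stable tail

$$T(z)=-\frac1\sigma\Big(\frac{z_0}{z}\Big)^{2M}\frac{1-z_0^{-2}}{1-z_0^{-1}z^{-1}}\,I .$$

It satisfies

$$T(z_0)=-\frac1\sigma I,\qquad \int|T|^2=\frac{z_0^{4M}(1-z_0^{-2})}{|\sigma|^2},\qquad \|T\|_\infty=\frac{z_0^{2M}(1+z_0^{-1})}{|\sigma|}.$$

The head contributes $(M-1)(2M-1)\gamma_0^2/M^2<2\gamma_0^2$ to $\rho$, and $\|H\|_\infty\le2\gamma_0$. For $z_0$ close enough to one, we obtain $\rho\le2\gamma_0^2$ and $\gamma_0^2B\le100$.

By causality and (15), the mean of $x$ obeys $Ex=\ell-T\Sigma\,Ex$ exactly. Suppose that the error does not diverge. Since $x=e+HZe$ and $Z$ is bounded, the series $\bar x=\sum_tz_0^{-t}Ex_t$ converges absolutely, and

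$$\big(I-\sigma^{-1}\Sigma(z_0)\big)\bar x=a .$$

The matrix on the left is singular. The error must therefore diverge for every $a$ outside its range. ∎
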